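# Exact Stepsize Conditions for the Federated Incremental Subgradient Method in Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we determine when the federated incremental subgradient method (FISM) converges on every convex bilevel problem with a compact constraint set and a unique solution. For nonincreasing stepsizes $\gamma_k$ and regularization parameters $\lambda_k$, we give a condition that is both necessary and sufficient. It allows $\sum_k\gamma_k^2=\infty$ and $\gamma_k/\lambda_k\to\infty$ to hold together, and it needs no strong convexity, smoothness, or error bound. The condition bounds the $\ell^p$ norms, for all $p>1$, of certain dyadic sums of squared stepsizes. In a fixed dimension $n$, a single exponent $p$ with $p-1$ of order $n^{-2}$ suffices, and an example shows that this order is optimal.

## I. Introduction

Federated learning (FL) lets several clients fit one model while each keeps its own data [1]. When the aggregated loss has many minimizers, a second objective can choose among them. Subgradient methods for this task use a stepsize and a vanishing weight on the second objective. If the weight is too small compared with the stepsize, the errors of the subgradient steps can defeat the selection. We identify exactly when this happens.

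### A. Problem and Existing Methods

We study the bilevel optimization problem
$$
\text{minimize } H(x)\quad\text{subject to } x\in Z:=\operatorname*{argmin}_{y\in X}F(y),\qquad F:=\sum_{i=1}^S\sum_{r=1}^{I_i}f^i_r. \tag{P}
$$
The server holds $H$, and client $i$ holds $f^i_1,\dots,f^i_{I_i}$. We put $m:=\sum_iI_i$ and $F^*:=\min_XF$.

**Assumption 1.**

(i) The function $H:\mathbb R^n\to\mathbb R$ is convex and has a unique minimizer $x_H^*$ over $Z$.

(ii) Every $f^i_r:\mathbb R^n\to\mathbb R$ is convex.

(iii) The constraint $X$ is a nonempty compact convex subset of $\mathbb R^n$.

Part (i) holds whenever $H$ is strongly convex.

*Iterative regularization* treats (P) by taking a step of size $\gamma_k$ on $F+\lambda_kH$ and letting $\lambda_k\to0$. Cabot [3] studied proximal steps, and Solodov [4] studied gradient steps. Amini and Yousefian [5] introduced an incremental subgradient version, IR-IG. Boontawee, Prangprakhon, and Nimana [2] then proposed its federated counterpart, FISM. Their main theorem states that $x_k\to x_H^*$ if $H$ is $\mu_H$-strongly convex, both sequences are nonincreasing, $\gamma_1\lambda_1\mu_H\le2m$, two conditions limiting the variation of $\lambda_k$ hold, and
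$$
\lambda_k\to0,\qquad \sum_k\gamma_k\lambda_k=\infty,\qquad \sum_k\gamma_k^2<\infty,\qquad \frac{\gamma_k}{\lambda_k}\to0. \tag{1}
$$
They also obtain the inner-level rate $\mathcal O(K^{-1/2+\epsilon})$ for an averaged iterate.

The closest other work is that of Helou and Simões [6] on centralized schemes, including incremental ones. They dispense with strong convexity and square summability, but for subgradient steps their analysis still needs $\gamma_k/\lambda_k\to0$. Arunrat and Nimana [10] obtain convergence of the iterates under strong convexity or weak sharpness, using a Polyak-type step that requires $F^*$. Bounds on the function values at both levels appear in [7], [8] and, for smooth FL problems, in [9]. For single-level problems, Beretta *et al.* [11] study how the error of the last iterate depends on the dimension. We are not aware of a published necessary and sufficient condition for iteratively regularized subgradient methods, even when $S=m=1$.

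### B. Contributions

We say that an index $k$ has *scale* $j\in\mathbb Z$ if $2^{-j-1}<\gamma_k\le2^{-j}$. For a finite interval $W$ of indices, define
$$
\Theta(W):=\sum_{k\in W}\gamma_k\lambda_k,\qquad s_j(W):=\sum_{k\in W\text{ of scale }j}\gamma_k^2,\qquad \|s(W)\|_p:=\Big(\sum_js_j(W)^p\Big)^{1/p}.
$$
Our conditions are
$$
\gamma_k\to0,\qquad\lambda_k\to0,\qquad\sum_k\gamma_k\lambda_k=\infty, \tag{A}
$$
$$
\sup\big\{\|s(W)\|_p:\ \Theta(W)\le1\big\}<\infty. \tag{C$_p$}
$$

The main result is Theorem 8. *For nonincreasing sequences, FISM converges on every problem satisfying Assumption 1 if and only if (A) holds and (C$_p$) holds for every $p>1$.* Hence no further weakening of (1) is possible for such sequences. The same characterization applies to IR-IG and to the case $S=m=1$.

For $\gamma_k=\gamma_1k^{-a}$ and $\lambda_k=\lambda_1k^{-b}$, the criterion becomes $0<b\le a$ and $a+b\le1$ (Theorem 10). The range given in [2] is $0<b<a$, $a>1/2$, $a+b<1$.

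In $\mathbb R^n$, we need (C$_p$) only for
$$
p=p_n:=1+1/q_n,\qquad q_n:=(n+1)(2n+3)
$$
(Theorem 6). The order $n^{-2}$ of $p_n-1$ cannot be improved (Theorem 11).

The usual analysis loses a constant multiple of $\gamma_k^2$ at each step. We reduce this loss to a multiple of $\gamma_k^2/R$ at all but $\mathcal O(R^{q_n})$ scales, for every $R$. Counting exceptional scales is an idea from quantitative differentiation [12], and our splitting of the space resembles the $\mathcal{VU}$-decomposition [13]. The counterexamples use the familiar device of interpolating a convex function along a prescribed trajectory; see, e.g., [14].

*Notations:* We write $[N]:=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, the metric projection onto a closed convex set $A$ is $P_A$, and the subdifferential is $\partial$. The letter $C$ denotes positive constants that may change between occurrences. They may depend on the problem and the parameter sequences, but not on an iteration index, an interval, a scale, or the parameter $R$ below.

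## II. Federated Incremental Subgradient Method

We analyze the method of [2] without modification.

**Algorithm 1 (FISM).** Take $x_1\in\mathbb R^n$ and positive sequences $\{\gamma_k\}$ and $\{\lambda_k\}$. For $k=1,2,\dots$:

1. The server chooses $h_k\in\partial H(x_k)$ and broadcasts $x_k$ and $h_k$.
2. Each client $i$ sets $x^i_{k,1}=x_k$. For $r=1,\dots,I_i$, it chooses $g^i_{k,r}\in\partial f^i_r(x^i_{k,r})$ and computes
$$x^i_{k,r+1}=P_X\Big[x^i_{k,r}-\gamma_kg^i_{k,r}-\frac{\gamma_k\lambda_k}{m}h_k\Big].$$
3. The server sets $x_{k+1}=\frac1S\sum_ix^i_{k,I_i+1}$.

We say that FISM *converges on a problem* if $x_k\to x_H^*$ for every starting point and every choice of subgradients.

Until the end of Theorem 6, we suppose that Assumption 1 holds, that $\gamma_k$ is nonincreasing with limit zero, and that $\lambda_k$ is bounded. After a translation, $x_H^*=0$. We put $\eta_k:=\gamma_k/S$ and consider only $k\ge2$, so that $x_k\in X$. Recall that a finite convex function on $\mathbb R^n$ is Lipschitz on $X$ and has bounded subgradients there.

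The first lemma expresses one round, including its projections, through nonnegative functions.

**Lemma 2.** *There are convex functions $\phi_1,\dots,\phi_J:\mathbb R^n\to[0,\infty)$ vanishing at $0$, whose sum $\Phi$ has bounded sublevel sets and equals $F-F^*$ on $X$, such that*
$$
x_{k+1}=x_k-\eta_k(v_k+\lambda_kh_k),\qquad v_k=\sum_{\ell=1}^Jv_{k,\ell},\qquad v_{k,\ell}\in\partial\phi_\ell(y_{k,\ell}), \tag{2}
$$
*where $y_{k,\ell}\in X$, $\|y_{k,\ell}-x_k\|\le C\gamma_k$, and $\|v_{k,\ell}\|\le C$. Moreover,*
$$
\langle v_k,x_k-z\rangle\ge\Phi(x_k)-\Phi(z)-C\gamma_k\qquad(z\in\mathbb R^n), \tag{3}
$$
$$
\tfrac12\|x_{k+1}-z\|^2\le\tfrac12\|x_k-z\|^2-\eta_k\Phi(x_k)-\eta_k\lambda_k\langle h_k,x_k-z\rangle+C\gamma_k^2\qquad(z\in Z). \tag{4}
$$

*Proof.* Let $G>0$ bound all the norms $\|g^i_{k,r}+\lambda_kh_k/m\|$. Each local step has length at most $G\gamma_k$ and can be written as
$$x^i_{k,r+1}=x^i_{k,r}-\gamma_k\big(g^i_{k,r}+\lambda_kh_k/m+\nu^i_{k,r}\big).$$
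Here $\nu^i_{k,r}$ is normal to $X$ at $x^i_{k,r+1}$ and has norm at most $G$. It is therefore a subgradient of $G\operatorname{dist}(\cdot,X)$ at that point.

Since $0\in Z$, there are $a^i_r\in\partial f^i_r(0)$ whose sum $a$ satisfies $\langle a,x\rangle\ge0$ on $X$. We take the following $J=2m+1$ functions and subgradients:

- $f^i_r-f^i_r(0)-\langle a^i_r,\cdot\rangle$, with subgradient $g^i_{k,r}-a^i_r$ at $x^i_{k,r}$;
- $m$ copies of $G\operatorname{dist}(\cdot,X)$, with subgradients $\nu^i_{k,r}$ at $x^i_{k,r+1}$;
- $\max\{0,\langle a,\cdot\rangle\}$, with subgradient $a$ at $x_k$.

Their sum has the stated properties. Summing the local steps and averaging over the clients gives (2). Next,
$$\langle v_{k,\ell},x_k-z\rangle\ge\phi_\ell(y_{k,\ell})-\phi_\ell(z)-C\gamma_k\ge\phi_\ell(x_k)-\phi_\ell(z)-C\gamma_k,$$
which gives (3). Expanding the square in (2) and using (3) gives (4). ∎

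The next lemma concerns a chain of nearly nested ellipsoids. Along a subchain, it separates the directions that stay comparable from those that grow geometrically. The separating projection is orthogonal, which will allow us to use it as the gradient of a function.

**Lemma 3.** *For $n\ge0$ and $\kappa\ge1$ there is $K=K(n,\kappa)$ with the following property. Let $M\ge2$ and $N\ge n!\,M^{n+1}$. Let $|\cdot|_1,\dots,|\cdot|_N$ be inner-product norms on an $n$-dimensional Euclidean space, with $|x|_j\le\kappa|x|_i$ for $i\le j$. Then there are indices $j_1<\dots<j_M$ and an orthogonal projection $P$ such that*

*(i) $|Px|_{j_r}\le K|x|_{j_s}$ for all $x$ and all $r,s\in[M]$;*

*(ii) $|x|_{j_{r+1}}\le\frac12|x|_{j_r}$ for all $x\in\ker P$ and $r<M$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. For each $i$, choose an orthonormal basis $e_{i,1},\dots,e_{i,n}$ with
$$|x|_i^2=\sum_a\langle x,e_{i,a}\rangle^2/\rho_{i,a}^2,\qquad 0<\rho_{i,1}\le\dots\le\rho_{i,n}.$$
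Let $\Pi_{i,a}$ be the orthogonal projection onto the span of $e_{i,a},\dots,e_{i,n}$, and let $\Pi_{i,n+1}=0$. Then
$$
|\Pi_{i,a}x|_i\le\min\{|x|_i,\|x\|/\rho_{i,a}\},\qquad\|x-\Pi_{i,a+1}x\|\le\rho_{i,a}|x|_i. \tag{5}
$$
Put $\Lambda:=2n\kappa^n$ and $N':=(n-1)!\,M^n$. Mark the indices $1+rN'$ with $0\le r\le n(M-1)$. All of them lie in $[N]$.

*Case 1: $\rho_{j,a}\le\Lambda\rho_{i,a}$ for some $a$ and some consecutive marked indices $i<j$.* The spaces $\operatorname{ran}\Pi_{i,a}$ and $\ker\Pi_{j,a+1}$ have dimensions $n-a+1$ and $a$, so they share a unit vector $u$. By (5), $|u|_i\le1/\rho_{i,a}$ and $|\langle u,x\rangle|\le\rho_{j,a}|x|_j$. Thus $Ux:=\langle u,x\rangle u$ satisfies $|Ux|_i\le\Lambda|x|_j$, and hence
$$|Ux|_{i'}\le\kappa^2\Lambda|x|_{j'}\qquad\text{for all } i',j'\in\{i,\dots,j\}.$$
Apply the induction hypothesis to the norms with indices $i,\dots,j$, restricted to $u^\perp$. It gives a subchain, a projection $P'$ on $u^\perp$, and a constant $K'$. The orthogonal projection $P:=U+P'(I-U)$ has the same kernel as $P'$, so (ii) holds. Also, (i) holds with $K=\kappa^2\Lambda+K'(1+\kappa^2\Lambda)$.

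*Case 2: Case 1 does not occur.* Let $i<j$ be consecutive marked indices. Splitting $x$ into $\Pi_{i,a+1}x$ and the remainder, we obtain from (5) that
$$|\Pi_{j,a}x|_j\le\kappa|\Pi_{i,a+1}x|_i+\Lambda^{-1}|x|_i\qquad(a\in[n]).$$
Apply this with $a=n,n-1,\dots,1$ along $n+1$ consecutive marked indices $i<\dots<i'$. This yields
$$|x|_{i'}\le\Lambda^{-1}\kappa(1+\kappa+\dots+\kappa^{n-1})|x|_i\le\tfrac12|x|_i.$$
So we may take $P=0$ and every $n$-th marked index, starting with the first. ∎

Let $j\ge0$ and $R\ge1$ be integers, and put $t=2^{-j}$. We call $j$ an *$R$-regular scale* if there are an orthogonal projection $P$ and a vector $b$ such that every $x\in\mathbb R^n$ with $\Phi(x)\le Rt$ satisfies
$$
\|Px+b\|\le2^{-R}, \tag{6}
$$
$$
\phi_\ell(Px+b+w)\le\phi_\ell(x)+t/R\qquad(\ell\in[J],\ w\in\ker P,\ \|w\|\le Rt). \tag{7}
$$

**Lemma 4.** *For every $R\ge1$, at most $CR^{q_n}$ scales $j\ge0$ fail to be $R$-regular.*

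*Proof.* Put $\phi^j_\ell(x):=2^j\phi_\ell(2^{-j}x)$ and $\Phi^j:=\sum_\ell\phi_\ell^j$. Convexity gives
$$
\phi_\ell^{j+1}(x+y)\le\phi_\ell^j(x)+\phi_\ell^j(y),\qquad\phi_\ell^j(\theta x)\le\theta\phi_\ell^j(x)\quad(0\le\theta\le1). \tag{8}
$$
In particular, $\phi^j_\ell$ is nonincreasing in $j$. The sets $B_j:=\{\Phi^j\le1\}$ are increasing compact convex neighborhoods of $0$, and $B_0\subset B_j\subset2^jB_0$.

By John's theorem [15], there are a point $c_j$ and an ellipsoid $E_j$ centered at $0$ with
$$c_j+E_j\subset B_j\subset c_j+nE_j.$$
Let $|\cdot|_j$ be the norm with unit ball $E_j$. From $2E_j\subset B_j-B_j\subset2nE_j$ we obtain
$$|x|_j\le n|x|_i\ \ (i\le j),\qquad|x|_j\le C\|x\|,\qquad\|x\|\le C2^j|x|_j.$$
Furthermore, $\Phi^j(x)\le R$ implies $x/R\in B_j$, and hence $|x|_j\le2nR$.

Let $C_0$ be a large integer that does not depend on $R$. The constants $C$ in the rest of the argument do not depend on $C_0$. Set
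$$\epsilon:=\frac1{2R},\qquad L:=C_0R,\qquad M:=2L\cdot C_0R^{2n+2}.$$
Suppose that $n!\,M^{n+1}$ scales are not $R$-regular. Lemma 3, with $\kappa=n$, selects $j_1<\dots<j_M$ among them, together with a projection $P$.

For $r\in\{2L,4L,\dots,M\}$, put $b_r:=\epsilon c_{j_{r-L}}$. If $\Phi^{j_r}(x)\le R$, then Lemma 3(i) gives $|Px+b_r|_{j_{r-L}}\le CR$. For large $C_0$, it follows that
$$2^{-j_r}\|Px+b_r\|\le CR2^{-L}\le2^{-R}.$$
The pair $(P,2^{-j_r}b_r)$ thus satisfies (6) at scale $j_r$, so it must violate (7). After rescaling, we find $\ell_r$, $z_r$, and $w_r\in\ker P$ such that $\Phi^{j_r}(z_r)\le R$, $\|w_r\|\le R$, and
$$
\phi^{j_r}_{\ell_r}(Pz_r+b_r+w_r)>\phi^{j_r}_{\ell_r}(z_r)+2\epsilon. \tag{9}
$$

By Lemma 3(i), all the points $Pz_r$ lie in a $|\cdot|_{j_1}$-ball of radius $CR$. This ball is covered by $CR^{2n}$ sets of $|\cdot|_{j_1}$-diameter at most $\epsilon/(2n)$. The values $\phi^{j_r}_{\ell_r}(z_r)$ lie in $[0,R]$, which is covered by $2R^2$ intervals of length $\epsilon$. There are $C_0R^{2n+2}$ values of $r$. For large $C_0$, two of them, $s<r$, therefore satisfy
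$$\ell_s=\ell_r=:\ell,\qquad|P(z_r-z_s)|_{j_1}\le\frac{\epsilon}{2n},\qquad\phi_\ell^{j_s}(z_s)\le\phi_\ell^{j_r}(z_r)+\epsilon.$$

Put $i:=j_{r-L}$ and
$$e:=P(z_r-z_s)+\big(w_r-(I-P)z_s\big).$$
The second summand belongs to $\ker P$ and has $|\cdot|_{j_s}$-norm at most $CR$. Since $r-L\ge s+L$, Lemma 3(ii) gives $|e|_i\le\epsilon/2+CR2^{-L}\le\epsilon$ for large $C_0$. Hence $b_r+e\in\epsilon B_i$.

Now $Pz_r+b_r+w_r=z_s+(b_r+e)$, and both $j_s$ and $i$ are less than $j_r$. By (8),
$$\phi_\ell^{j_r}(Pz_r+b_r+w_r)\le\phi_\ell^{j_s}(z_s)+\phi_\ell^i(b_r+e)\le\phi_\ell^{j_r}(z_r)+2\epsilon.$$
This contradicts (9). The number of exceptional scales is thus less than $n!\,(2C_0^2R^{2n+3})^{n+1}$. ∎

Regular scales allow us to replace the error $\sum_{k\in W}\gamma_k^2$ obtained from (4) by a smaller quantity.

**Lemma 5.** *There is a sequence $\omega_k\to0$ such that, for all large $k$ and all $k'>k$, the interval $W=\{k,\dots,k'-1\}$ satisfies*
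$$
\tfrac12\|x_{k'}\|^2\le\tfrac12\|x_k\|^2-\sum_{i\in W}\eta_i\lambda_i\langle h_i,x_i\rangle+\omega_k\big(1+\Theta(W)+\|s(W)\|_{p_n}\big). \tag{10}
$$

*Proof.* For large $j$, let $R_j$ be the largest $R\in[j]$ for which $j$ is $R$-regular. It exists by Lemma 4 with $R=1$. If $R_j<R$, then either $j<R$ or $j$ is not $R$-regular. So at most $CR^{q_n}$ scales have $R_j<R$. Grouping the values $R_j$ dyadically, we obtain
$$
R_j\to\infty,\qquad\sum_jR_j^{-q_n-1}<\infty,\qquad\sum_j2^{-R_j}<\infty. \tag{11}
$$

Fix a large $j$. Write $R=R_j$ and $t=2^{-j}\le2^{-R}$, and take $P$ and $b$ as in (6) and (7). Define
$$Q:=I-P,\qquad D:=\{\Phi\le Rt\},\qquad A:=P(D),$$
$$Tx:=P_Ax+b,\qquad\Psi(x):=\tfrac12\operatorname{dist}(x,A)^2-\langle b,x\rangle.$$
The set $A$ is compact and convex, and it contains $0$. The gradient $\nabla\Psi(x)=x-Tx$ is $1$-Lipschitz. Every $Tx$ has the form $Px'+b$ with $x'\in D$. Thus (6), (7), and $\Psi(0)=0$ give, for all $x$,
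$$
\|Tx\|\le2^{-R},\qquad\Phi(Tx)\le Rt+Jt,\qquad\big|\Psi(x)-\tfrac12\|x\|^2\big|\le2^{-R}\|x\|. \tag{12}
$$
For $x\in D$ we have $P_Ax=Px$. In that case $\nabla\Psi(x)=Qx-b$ and $\Psi(x)=\frac12\|Qx\|^2-\langle b,x\rangle$.

We claim that there is a constant $C_1$, independent of $j$, such that every $k$ of scale $j$ satisfies
$$
\Psi(x_{k+1})-\Psi(x_k)\le-\eta_k\lambda_k\langle h_k,x_k\rangle+C_1\Big(\frac{\eta_k\Phi(x_k)}R+\frac{\gamma_k^2}R+2^{-R}\gamma_k\lambda_k\Big). \tag{13}
$$
In both cases below we use the bound $\langle h_k,\nabla\Psi(x_k)\rangle\ge\langle h_k,x_k\rangle-C2^{-R}$, which follows from (12).

*Case 1: $x_k$, $x_{k+1}$, and all $y_{k,\ell}$ belong to $D$.* Let $w\in\ker P$ with $\|w\|\le Rt$. The subgradient inequality and (7) give
$$\langle v_{k,\ell},Qy_{k,\ell}-b-w\rangle\ge-t/R.$$
Maximizing $\langle v_{k,\ell},w\rangle$ over $w$ and using $\|y_{k,\ell}-x_k\|\le Ct$, we get
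$$\langle v_{k,\ell},Qx_k-b\rangle\ge(R-C)t\|Qv_{k,\ell}\|-t/R.$$
Let $\Sigma:=\sum_\ell\|Qv_{k,\ell}\|$, which is bounded. The quadratic formula for $\Psi$ on $D$ yields
$$
\begin{aligned}
\Psi(x_{k+1})-\Psi(x_k)&=-\eta_k\langle v_k+\lambda_kh_k,Qx_k-b\rangle+\tfrac12\eta_k^2\|Q(v_k+\lambda_kh_k)\|^2\\
&\le-\eta_k\lambda_k\langle h_k,\nabla\Psi(x_k)\rangle-(R-C)\eta_kt\,\Sigma+\frac{J\eta_kt}R+C\eta_kt(\Sigma+\lambda_k).
\end{aligned}
$$
For large $R$, the terms containing $\Sigma$ have a nonpositive sum. Since $t\le2\gamma_k$ and $t\le2^{-R}$, (13) follows.

*Case 2: one of these points is outside $D$.* All of them lie in $X$ within distance $Ct$ of $x_k$. Hence $\Phi(x_k)\ge(R-C)t\ge Rt/2$ for large $R$. By (3) with $z=Tx_k$ and by (12), we have $\langle v_k,\nabla\Psi(x_k)\rangle\ge-Ct$. Since $\nabla\Psi$ is $1$-Lipschitz,
$$\Psi(x_{k+1})-\Psi(x_k)\le-\eta_k\lambda_k\langle h_k,\nabla\Psi(x_k)\rangle+C\eta_kt.$$
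Now $t\le2\Phi(x_k)/R$ gives (13).

To remove $\Phi(x_k)$ from (13), put $\theta:=C_1/R$ and
$$V_j:=\frac{\Psi+\frac\theta2\|\cdot\|^2}{1+\theta}.$$
Add $\theta$ times (4), with $z=0$, to (13), and divide by $1+\theta$. For every $k$ of scale $j$, this gives
$$V_j(x_{k+1})-V_j(x_k)\le-\eta_k\lambda_k\langle h_k,x_k\rangle+C\big(\gamma_k^2/R_j+2^{-R_j}\gamma_k\lambda_k\big).$$
By (12), $|V_j-\frac12\|\cdot\|^2|\le C2^{-R_j}$ on $X$.

Since $\gamma_k$ is nonincreasing, the indices of $W$ that have a given scale form an interval. Telescope on each such interval, and replace $V_j$ by $\frac12\|\cdot\|^2$ at its two ends. If $j_0$ is the scale of the first index of $W$, the total error is at most
$$C(1+\Theta(W))\sum_{j\ge j_0}2^{-R_j}+C\sum_{j\ge j_0}\frac{s_j(W)}{R_j}.$$
The exponents $p_n$ and $q_n+1$ are conjugate. Hölder's inequality and (11) now give (10). ∎

We can now prove sufficiency. The two excursion arguments below follow the pattern of [6, Propositions 2 and 3], with Lemma 5 supplying the estimate for the second.

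**Theorem 6.** *Let Assumption 1 hold in $\mathbb R^n$, and let $\{\gamma_k\}$ be nonincreasing. If (A) and (C$_{p_n}$) hold, then every sequence generated by FISM converges to $x_H^*$.*

*Proof.* We first show that $d_k:=\operatorname{dist}(x_k,Z)\to0$. Fix $\epsilon>0$. By compactness, $\Phi\ge c>0$ at the points of $X$ whose distance from $Z$ is at least $\epsilon$. Use (4) with $z=P_Zx_k$. For large $k$, it shows that $d_k\ge\epsilon$ implies $d_{k+1}^2\le d_k^2-c\eta_k$. By (2), $d_k<\epsilon$ implies $d_{k+1}<2\epsilon$ for large $k$. Condition (A) gives $\sum_k\eta_k=\infty$. So $d_k<\epsilon$ infinitely often, and $d_k<2\epsilon$ eventually.

Thus all cluster points of $\{x_k\}$ belong to $Z$. Fix $\epsilon>0$ again. Since $0$ is the only minimizer of $H$ over $Z$, there is $c>0$ such that, for large $k$,
$$\|x_k\|\ge\epsilon\quad\Longrightarrow\quad\langle h_k,x_k\rangle\ge H(x_k)-H(0)\ge c.$$

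Once $\gamma_k\lambda_k\le1/2$, any interval $W$ splits greedily into at most $1+2\Theta(W)$ intervals with $\Theta\le1$. Hence (C$_{p_n}$) gives $\|s(W)\|_{p_n}\le C(1+\Theta(W))$. Suppose that $k$ is large and $\|x_i\|\ge\epsilon$ for all $i\in W=\{k,\dots,k'-1\}$. Then Lemma 5 yields
$$\|x_{k'}\|^2\le\|x_k\|^2-\frac cS\,\Theta(W)+\epsilon^2.$$
Since $\sum_k\gamma_k\lambda_k=\infty$, every excursion outside the open ball of radius $\epsilon$ ends. By (2), each late excursion starts at a point of norm at most $2\epsilon$. The last inequality therefore gives $\limsup_k\|x_k\|^2\le5\epsilon^2$. As $\epsilon$ is arbitrary, $x_k\to0$. ∎

The converse rests on the following construction, in which the method leaves the solution even though it starts there.

**Lemma 7.** *Let $n\ge5$ and $p=(n-2)/(n-4)$. Suppose that $\{\gamma_k\}$ is nonincreasing, (A) holds, and (C$_p$) fails. Then FISM does not converge on some problem in $\mathbb R^n$ satisfying Assumption 1 with $S=m=1$ and $H=\frac12\|\cdot\|^2$.*

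*Proof.* The conjugate exponent of $p$ is $p'=(n-2)/2$. Put $\epsilon_r:=2^{-r}/(9n)$. Each scale contains finitely many indices, and deleting a fixed finite set of indices changes $\|s(W)\|_p$ by a bounded amount. We can therefore choose successive, nonadjacent intervals $W_1,W_2,\dots$, no two of which meet the same scale, with
$$\Theta(W_r)\le1,\qquad\epsilon_r\|s(W_r)\|_p\ge1.$$
We take $\min W_1\ge2$ so large that $\gamma_k\le1/2$ and $\lambda_k\le1$ for $k\ge\min W_1-1$.

Below, $i$ and $j$ range over the scales met by these intervals. If $W_r$ meets scale $j$, put
$$\delta_j:=\epsilon_r\big(s_j(W_r)/\|s(W_r)\|_p\big)^{p-1}.$$
Then $\|\delta\|_{p'}\le1/(9n)$, and $\sum_j\delta_js_j(W_r)\ge1$ for every $r$.

List the scales in nonincreasing order of $\delta_j$. For each in turn, choose a point of the cube $[0,n^{-1/2}]^{n-2}$ outside the balls of radius $\sqrt{2\delta_i}$ around the earlier points. This is possible because the balls have total volume at most $\sum_i(8\delta_i)^{p'}<n^{-p'}$. Append a nonnegative coordinate to each point to obtain unit vectors $a_j\in\mathbb R^{n-1}$. They satisfy
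$$0\le\langle a_i,a_j\rangle\le1-\delta_j\qquad(i\ne j).$$

Write $x=(\xi,z)\in\mathbb R^{n-1}\times\mathbb R$ and put $c_j:=\delta_j2^{-j-2}$. Let $X:=\{\|\xi\|\le1\}\times[0,1]$ and
$$F(\xi,z):=\max\Big\{0,\ \sup_j\langle-2a_j,\xi\rangle,\ \sup_j\big[\langle a_j,\xi\rangle-c_j(1+z)\big]\Big\}.$$
This function is convex and Lipschitz, and $x_H^*=0$. For $z\in[0,1]$, we record two facts.

- For $0\le\theta\le2$, we have $(-\theta a_j,0)\in\partial F(0,z)$.
- For $\beta\ge2^{-j-1}$, we have $(a_j,-c_j)\in\partial F(\beta a_j,z)$. Indeed, the corresponding affine piece is at least $\beta(1-\delta_j)$ at this point, and every other piece is at most that value.

In each $W_r$, call *active* the indices of one parity, chosen to carry at least half of $\sum_j\delta_js_j(W_r)$. No two active indices are adjacent. Start from $x_1=0$. For an active $k$ of scale $j$, put
$$\beta:=\frac{\gamma_k}{1-\gamma_k\lambda_k}\in[\gamma_k,2\gamma_k].$$
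At step $k-1$, use the subgradient $(-\beta a_j/\gamma_{k-1},0)$, which moves $\xi$ from $0$ to $\beta a_j$. At step $k$, use $(a_j,-c_j)$, which returns $\xi$ to $0$. At all other steps, use the subgradient $0$.

Suppose that $z_k\to0$. The projection is then eventually inactive. So $z_{k+1}-z_k$ equals $-\gamma_k\lambda_kz_k$, plus $\gamma_kc_j\ge\delta_j\gamma_k^2/4$ when $k$ is active. Across a late interval $W_r$, the coordinate $z$ therefore increases by at least $1/8-\max_{k\in W_r}z_k$. This contradicts $z_k\to0$. ∎

Combining the two directions gives the main theorem.

**Theorem 8.** *Let $\{\gamma_k\}$ and $\{\lambda_k\}$ be positive and nonincreasing. The following statements are equivalent.*

*(i) FISM converges on every problem satisfying Assumption 1, in every dimension.*

*(ii) FISM converges on every such problem with $S=m=1$ and a strongly convex quadratic $H$.*

*(iii) Condition (A) holds, and (C$_p$) holds for every $p>1$.*

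*Proof.* Theorem 6 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). We obtain (A) from three problems on $X=[-1,1]$, each with solution $0$.

First, take $F=0$, $H=\mu x^2/2$ with $0<\mu\gamma_1\lambda_1<1$, and $x_1=1$. Then $x_{k+1}=\prod_{i\le k}(1-\mu\gamma_i\lambda_i)$, so convergence forces $\sum_k\gamma_k\lambda_k=\infty$. In particular, $\sum_k\gamma_k=\infty$.

Second, take $F=|x|$ and $H=x^2/2$, and choose the subgradients of $F$ in $\{-1,1\}$. Since $x_k\to0$, the projection is eventually inactive, and then $|x_{k+1}-x_k|\ge\gamma_k$. Hence $\gamma_k\to0$.

Third, take $F=x^2/2$ and $H=(x-1)^2/2$. If $\lambda:=\lim_k\lambda_k>0$, then for large $k$,
$$x_{k+1}-x_k=\gamma_k\big(\lambda_k(1-x_k)-x_k\big)\ge\gamma_k\lambda/2.$$
This is impossible because $\sum_k\gamma_k=\infty$. Hence $\lambda_k\to0$.

Lemma 7 now gives (C$_p$) for $p=(n-2)/(n-4)$ and every $n\ge5$. These exponents tend to $1$, and $\|\cdot\|_p$ is nonincreasing in $p$. So (iii) holds. ∎

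**Remark 9.** Since $\|s(W)\|_p\le\sum_{k\in W}\gamma_k^2$, every (C$_p$) holds if *either* $\sum_k\gamma_k^2<\infty$ *or* $\sup_k\gamma_k/\lambda_k<\infty$. In particular, Theorem 8 contains the main theorem of [2].

Theorems 6 and 8 also hold for IR-IG, which has $S=1$ and recomputes the subgradient of $H$ at each local point. Let $h_k$ be the mean of these $m$ subgradients. Then (2) is unchanged, and Lemmas 2 and 5 use only the boundedness of these vectors. The inequality $\langle h_k,x_k\rangle\ge H(x_k)-H(0)-C\gamma_k$ suffices in Theorem 6. Necessity carries over because the two methods coincide when $m=1$.

For polynomial stepsizes, the criterion becomes explicit.

**Theorem 10.** *Let $\gamma_k=\gamma_1k^{-a}$ and $\lambda_k=\lambda_1k^{-b}$, with $a,b\ge0$ and $\gamma_1,\lambda_1>0$. FISM converges on every problem satisfying Assumption 1 if and only if*
$$0<b\le a\qquad\text{and}\qquad a+b\le1.$$
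*For $a=b=1/2$, the average $\bar x_K:=\frac1K\sum_{k=2}^{K+1}x_k$ also satisfies $F(\bar x_K)-F^*=\mathcal O(K^{-1/2})$.*

*Proof.* Condition (A) means that $a,b>0$ and $a+b\le1$. Assume this. If $b\le a$, Remark 9 applies. If $a<b$, let $W$ consist of $\lfloor ck^{a+b}\rfloor$ consecutive indices starting at $k$, where $c=\min\{1,1/(\gamma_1\lambda_1)\}$. Then $\Theta(W)\le1$ and $W\subset[k,2k]$, so $W$ meets at most two scales. The sum $\sum_{i\in W}\gamma_i^2$ has order $k^{b-a}\to\infty$, so every (C$_p$) fails. Theorem 8 gives the first assertion.

The rate follows by the standard summation argument of [16]. By (4),
$$F(x_k)-F^*\le\frac S{2\gamma_k}\big(\|x_k-x_H^*\|^2-\|x_{k+1}-x_H^*\|^2\big)+C(\gamma_k+\lambda_k).$$
Since $X$ is bounded and $1/\gamma_k$ increases, the sum over $2\le k\le K+1$ is at most $C/\gamma_{K+1}+C\sqrt K$. Jensen's inequality finishes the proof. ∎

## III. Examples

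In this section, the iteration counter starts at some $k_0\ge3$, and
$$
\gamma_k:=k^{-1/2}(\log k)^{-1/2+\epsilon},\qquad0\le\epsilon<1/2. \tag{14}
$$
An index $k$ of large scale $j$ has $\log k$ of order $j$ and satisfies $k\le C4^jj^{-1+2\epsilon}$. Thus $s_j(W)\le Cj^{-1+2\epsilon}$ for every $W$. It follows that (C$_p$) holds whenever $p(1-2\epsilon)>1$, whatever $\{\lambda_k\}$ is.

### A. Stepsizes Beyond the Earlier Conditions

Take $\epsilon=0$ and $\lambda_k=\gamma_k/\log\log k$. Then $\gamma_k\lambda_k=1/(k\log k\log\log k)$, so (A) holds. By Theorem 8, FISM converges on every problem satisfying Assumption 1. Here $\sum_k\gamma_k^2=\infty$ and $\gamma_k/\lambda_k\to\infty$, so the conditions of [2], [5], and [6] all fail.

### B. Dependence on the Dimension

The next stepsizes succeed in low dimensions and fail in high ones. The transition occurs at a dimension of order $\epsilon^{-1/2}$.

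**Theorem 11.** *Let $0<\epsilon<1/2$, let $\gamma_k$ be given by (14), and let $\lambda_k:=\gamma_k(\log k)^{-2\epsilon}$.*

*(i) If $2\epsilon<1/(q_n+1)$, then FISM converges on every problem in $\mathbb R^n$ satisfying Assumption 1.*

*(ii) Let $L$ be a positive integer with $\epsilon>L^{-2}$, and let $k_0$ be large enough. Then there are such a problem in $\mathbb R^{2L+5}$, with $H=\frac12\|\cdot\|^2$, and a run of FISM with $\|x_k-x_H^*\|\ge1$ for all $k\ge k_0$.*

*Proof.* Since $\gamma_k\lambda_k=1/(k\log k)$, condition (A) holds. Under the hypothesis of (i), $p_n(1-2\epsilon)>1$, so Theorem 6 applies. We prove (ii) in four steps.

*Step 1: Separated directions.* We construct unit vectors $u(\tau)\in\mathbb R^{L+4}$, for $\tau\ge0$, that have nonnegative entries and satisfy, for some $c>0$,
$$
\|u(\tau+\Delta)-u(\tau)\|^2\ge c\min\{1,\Delta\}(1+\Delta)^{-2/L}\qquad(\Delta\ge0). \tag{15}
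$$
We use the existence of badly approximable vectors [17, Ch. II]: there are $\alpha\in\mathbb R^L$ and $c'>0$ with $\operatorname{dist}(i\alpha,\mathbb Z^L)\ge c'i^{-1/L}$ for all integers $i\ge1$.

Let $\psi(\tau)\in[0,1)^L$ be the componentwise fractional part of $\lfloor\tau\rfloor\alpha$. Identify the base-64 digits with the elements of $\{0,2,4,6\}^3$. If $d_1,d_2,\dots$ are the digits of the fractional part of $\tau$, put $\chi(\tau):=\sum_i8^{-i}d_i\in[0,1]^3$.

If $\tau$ and $\tau+\Delta$ have different integer parts, their $\psi$-values are at least $c'(1+\Delta)^{-1/L}$ apart. Otherwise, for $\Delta>0$, let $i$ be the first position at which their digits differ. Then $\Delta\le64^{1-i}$, and their $\chi$-values are at least $8^{-i}\ge\sqrt\Delta/8$ apart. To obtain $u(\tau)$, divide $(\psi(\tau),\chi(\tau))$ by $\sqrt{L+3}$ and append a nonnegative coordinate that makes the norm one.

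*Step 2: The trajectory.* Define $\sigma_k>0$ by $\sigma_k+\sigma_k^2+\dots+\sigma_k^L=\log(1/\gamma_k)$. Then $\sigma_k$ increases to infinity, and $\sigma_k\le(\log k)^{1/L}$. Define $w(k)=(w_0(k),\dots,w_L(k))$ by
$$w_0(k):=\gamma_k,\qquad w_r(k):=w_{r-1}(k)\exp(\sigma_k^r)\quad(r\in[L]).$$
Thus $w_L(k)=1$, while $w_r(k)=k^{-1/2+o(1)}$ for $r<L$. Each $w_r(k)$ is nonincreasing in $k$, and both $w_r(k)/\gamma_k$ and $k\gamma_k$ are nondecreasing. Hence $|w_r(k+1)-w_r(k)|\le w_r(k)/k$.

For $r\in[L]$, put
$$\pi_r(k):=\sum_{i=r}^L\Big(\lambda_kw_i(k)^2+\frac{L\,w_i(k)\,(w_i(k+1)-w_i(k))}{\gamma_k}\Big),$$
and let $\pi_{L+1}(k):=0$. The term with $i=L$ equals $\lambda_k$, and the others are $\mathcal O(k^{-3/2+o(1)})$. For large $k_0$, we therefore have $\sigma_k\ge1$ and $0<\pi_r(k)\le2\lambda_k$ for all $k\ge k_0$.

Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$, and define
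$$g_r(k):=\pi_r(k)\Big(\frac{e_{r-1}}{w_{r-1}(k)}-\frac{e_r}{w_r(k)}\Big),$$
$$a_r(k):=\big(u(\sigma_k^r),\,e_0+g_r(k)\big),\qquad y_r(k):=\big(\gamma_ku(\sigma_k^r),\,w(k)\big).$$
Note that $\|g_r(k)\|\le4\lambda_k/\gamma_k$, $\langle g_r(k),w(k)\rangle=0$, and $\langle a_r(k),y_r(k)\rangle=2\gamma_k$.

*Step 3: Interpolation.* We claim that, for large $k_0$,
$$
\langle a_r(k'),y_r(k)\rangle\le\langle a_r(k),y_r(k)\rangle\qquad(k,k'\ge k_0). \tag{16}
$$
With $\Delta:=\sigma_{k'}^r-\sigma_k^r$, this inequality is equivalent to
$$
\pi_r(k')\frac{w_{r-1}(k)}{w_{r-1}(k')}\big(1-e^{-\Delta}\big)\le\frac{\gamma_k}2\|u(\sigma_{k'}^r)-u(\sigma_k^r)\|^2. \tag{17}
$$
For $k'\le k$, the left side is nonpositive. For $k'>k$, we have
$$\frac{w_{r-1}(k)}{w_{r-1}(k')}\le\frac{2\gamma_k}{\gamma_{k'}}\,e^{-\Delta/(2\sigma_{k'})}.$$
When $r=1$, this follows from $\Delta\le\sigma_{k'}$. When $r\ge2$, it follows from $\sigma_{k'}^{r-1}-\sigma_k^{r-1}\ge\frac{r-1}{r}\Delta/\sigma_{k'}$.

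For $\sigma\ge1$, we also have $e^{-\Delta/(2\sigma)}\le C\sigma^{2/L}(1+\Delta)^{-2/L}$. So the left side of (17) is at most
$$C\gamma_k(\log k')^{2/L^2-2\epsilon}\min\{1,\Delta\}(1+\Delta)^{-2/L}.$$
Since $\epsilon>L^{-2}$, (15) gives (17) for large $k_0$.

*Step 4: The problem and the run.* Write $x=(\xi,w)\in\mathbb R^{L+4}\times\mathbb R^{L+1}$. Let $X$ be the box in which $w_0$ and the entries of $\xi$ range over $[0,1]$, and $w_1,\dots,w_L$ range over $[-2,2]$. There are $S=L$ clients, and client $r$ holds
$$f^r_1(x):=\|\xi\|+|w_0|,\qquad f^r_2(x):=\max\Big\{0,\sup_{k\ge k_0}\langle a_r(k),x\rangle\Big\}.$$
These functions are finite, convex, nonnegative, and zero at the origin. Hence $x_H^*=0$. By (16) and homogeneity, $a_r(k)\in\partial f_2^r(\zeta y_r(k))$ for every $\zeta>0$.

We show that $x_k:=\big(0,(0,w_1(k),\dots,w_L(k))\big)$ is a run of FISM. Put $\zeta:=1-\gamma_k\lambda_k/(2L)$. Client $r$ first uses $-\zeta(u(\sigma_k^r),e_0)\in\partial f_1^r(x_k)$ and reaches $\zeta y_r(k)\in X$. It then uses $a_r(k)$. This makes $w_0$ and all entries of $\xi$ nonpositive, so the projection resets them to zero. For large $k_0$, the other coordinates stay in $[-2,2]$.

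After averaging over the clients, coordinate $w_i$, for $i\in[L]$, equals
$$\Big(1-\frac{\gamma_k\lambda_k}L\Big)w_i(k)+\frac{\gamma_k}L\cdot\frac{\pi_i(k)-\pi_{i+1}(k)}{w_i(k)}=w_i(k+1).$$
So the sequence is a run of FISM. Since $w_L(k)=1$, it satisfies $\|x_k\|\ge1$ for all $k\ge k_0$. ∎

**Remark 12.** Let $p_n^*$ be the supremum of the exponents $p$ for which (A) and (C$_p$) guarantee convergence in $\mathbb R^n$ for nonincreasing sequences. Let $n\ge9$ and $L=\lfloor(n-5)/2\rfloor$. Pad the example with a zero coordinate if necessary, and let $\epsilon$ decrease to $L^{-2}$. Theorems 6 and 11 then give
$$\frac1{(n+1)(2n+3)}\le p_n^*-1\le\frac2{L^2-2}.$$
Thus $p_n^*-1$ has exact order $n^{-2}$.

## IV. Concluding Remarks

This letter characterized the nonincreasing parameter sequences for which FISM converges on all convex bilevel problems satisfying Assumption 1. Besides (A), what matters is how the squared stepsizes are spread over dyadic scales while the outer objective receives one unit of total weight. The criterion does not depend on the number of clients or local functions.

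Several questions remain open. We determined the order of $p_n^*-1$, but not its value. Our counterexamples use the freedom to choose any subgradient, so a prescribed selection rule might admit more stepsizes. Finally, Lemma 5 relies on the monotonicity of $\gamma_k$, although not on that of $\lambda_k$, and we have no characterization for arbitrary positive stepsizes.
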